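# Best-of-Both-Worlds Algorithms for General Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds algorithms combine nearly minimax regret against adversaries with logarithmic regret in stochastic environments. We ask what such algorithms can achieve for an arbitrary problem with finitely many decisions and observations. We show that the decision-estimation coefficient (DEC), which controls adversarial regret, does not control the stochastic side: there are problems with $\tilde O(\sqrt T)$ minimax regret on which every nearly minimax algorithm incurs almost $\sqrt T$ regret at a constant gap. The missing quantity is the cost of certifying that a decision is optimal. For every problem, we give an algorithm whose adversarial regret is within a constant factor of the minimax value and whose stochastic regret is $O(\Gamma\ln N\ln T)$. Here $N$ is the number of candidate decisions, and $\Gamma$ combines the DEC and the certification cost at the scale of the gap. When the gaps are identifiable, a second algorithm exceeds the minimax value by only a polylogarithmic term and attains the Hellinger form of the Graves–Lai constant up to a factor $O(\ln N)$. Both algorithms use learning and exploration rates driven by entropy.

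## 1 Introduction

This paper studies *interactive decision making* (Foster et al., 2021), a framework that includes bandits, feedback graphs, partial monitoring and episodic reinforcement learning. A problem is a class $\mathcal M$ of models, each of which assigns a mean loss and an observation distribution to every decision. In each of $T$ rounds, the environment selects a model, and the player selects a decision and receives an observation. The environment is *stochastic* if it always selects the same model.

Foster et al. (2022) related the adversarial regret of such problems to the DEC of the convex hull of $\mathcal M$. Their algorithm covers all feedback structures at once, but its guarantee does not improve in stochastic environments.

Best-of-both-worlds (BOBW) algorithms (Bubeck and Slivkins, 2012) provide this improvement, and have mostly been designed for one problem at a time. For feedback graphs, Ito, Tsuchiya and Honda (2022) paired the adversarial rate $\sqrt T$ with stochastic regret $\mathrm{polylog}(T)/\Delta$, and the rate $T^{2/3}$ with $\mathrm{polylog}(T)/\Delta^2$, where $\Delta$ is the minimum gap. The most general result we know is the reduction of Dann et al. (2023). It covers these two rates and needs a base algorithm that is stable under importance weighting.

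To our knowledge, two basic questions have remained open. Does a small adversarial complexity always bring a corresponding BOBW guarantee? If not, what determines the stochastic regret of an adversarially robust algorithm? We answer the first in the negative, and the second up to a factor $O(\ln N)$ under regularity conditions.

### 1.1 Contributions of this study

Let $R_T^*$ be the minimax adversarial regret. Section 3 defines the complexity $\Gamma(\epsilon)$ and the Graves–Lai constant $c(M)$.

**Theorem 1 (gap-dependent bound, informal).** For every problem, one algorithm has regret $O(R_T^*+1)$ in adversarial environments and $O(\Gamma(\Delta/112)\ln N\ln T)$ in stochastic environments. Under corruption of total amount $C$, its regret is $O(\Gamma(\epsilon)\ln N\ln T+\epsilon C/\Delta)$ for all $\epsilon\le\Delta/112$.

**Theorem 2 (instance-dependent bound, informal).** For every problem with identifiable gaps, one algorithm has regret $R_T^*+O((\ln T)^{5/2})$ in adversarial environments and $O(c(M)\ln N\ln T)+o(\ln T)$ in every stochastic environment $M$ with a unique optimum.

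**Theorem 3 (lower bounds, informal).** Theorem 1 becomes false if $\Gamma$ is defined from the DEC alone. Under regularity conditions, every algorithm with polynomially sublinear worst-case regret incurs $\Omega(c(M)\ln T)$ on $M$.

**Table 1.** Leading terms of regret bounds. The parameter $d$ is the dimension or the complexity of the base algorithm.

| problem | reference | adversarial | stochastic |
|---|---|---|---|
| general | Foster et al. (2022) | DEC bound | DEC bound |
| stable base algorithm | Dann et al. (2023) | $\tilde O(\sqrt{dT})$ or $\tilde O(d^{1/3}T^{2/3})$ | $d\ln T/\Delta$ or $d\ln T/\Delta^2$ |
| general | **Theorem 1** | $O(R_T^*+1)$ | $\Gamma(\Delta/112)\ln N\ln T$ |
| linear bandits | Lee et al. (2021) | $\tilde O(\sqrt{dT})$ | $c(M)(\ln T)^2$ |
| identifiable gaps | **Theorem 2** | $R_T^*+O((\ln T)^{5/2})$ | $c(M)\ln N\ln T$ |

Theorem 1 also gives new bounds for specific problems (Appendix B). For kernel bandits it covers a continuum of adversarial exponents. For bandit submodular minimization over $d$ elements, it gives $\mathrm{poly}(d)\,\tilde O(\sqrt T)$ together with $\mathrm{poly}(d,\ln(1/\Delta))\ln T/\Delta$. The earlier BOBW algorithm for that problem (Ito, 2022) has adversarial rate $T^{2/3}$.

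**Remark 1.** Our results concern pseudo-regret with a known horizon, and we make no claim of computational efficiency. We do not claim that $\Gamma$ is tight for each class. The statement that is nearly tight instance by instance is Theorem 2, which is asymptotic.

### 1.2 Techniques employed in this study

Our starting point is the method of Ito, Tsuchiya and Honda (2022). They bound regret by the cumulative entropy of the algorithm's own distributions and let that sum set the learning rate. A gap then bounds the entropy by the regret. For weakly observable graphs, they also explore in proportion to an entropy-like measure of uncertainty.

Their analysis uses explicit loss estimators, which a general problem does not supply. We carry the method over to posterior beliefs instead. If a belief has uncertainty $u$ and we explore at rate $u$, then regret scales with $u$ and information with $u^2$. The learning rate should therefore be proportional to the entropy, and we obtain this by regularizing with the *logarithm* of an entropy. A minimax argument turns the resulting inequality into an algorithm. As in their work, cumulative entropy then decides when to become more conservative.

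## 2 Related work

The self-bounding analysis of bandit algorithms was developed by Wei and Luo (2018) and Zimmert and Seldin (2021). It has been extended to many settings, including finite partial monitoring (Tsuchiya et al., 2023) and tabular Markov decision processes (see, e.g., Li et al., 2026). A Tsallis exponent close to $1-1/\ln N$ was used to save logarithmic factors by Zimmert and Lattimore (2019) and Ito et al. (2024).

Our Lemma 1 is a form of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022), written with vector budgets in the manner of Blackwell (1956). Tsuchiya et al. (2023) combined exploration by optimization with entropy-driven learning rates for non-degenerate locally observable games, using the geometry of those games.

For purely stochastic environments, instance-optimal regret was studied by Graves and Lai (1997), and for general decision making by Dong and Ma (2023) and Wagenmaker and Foster (2023). These algorithms have no adversarial guarantee. The plan of Section 6, which monitors a candidate and falls back on an adversarial algorithm, goes back to Bubeck and Slivkins (2012) and Lee et al. (2021).

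## 3 Problem setting and known results

Let $\Pi$ be a set of $K$ decisions and $\mathcal O$ a finite set of observations. Write $\mathcal P(\cdot)$ for the probability simplex and $\mu_a$ for the point mass at $a$. A model $M$ consists of losses $\ell_M:\Pi\to[0,1]$ and distributions $P_M(\cdot|a)\in\mathcal P(\mathcal O)$. Since an adversary may randomize, we take the known class $\mathcal M$ to be compact and convex.

In round $t\le T$, where $T\ge3$, the environment chooses $M_t\in\mathcal M$ based on the past. The player draws $A_t\sim p_t$ and observes $O_t\sim P_{M_t}(\cdot|A_t)$. The loss need not be observed. The regret is

$$R_T(b)=\mathbf E\Big[\sum_{t=1}^T\big(\ell_{M_t}(A_t)-\ell_{M_t}(b)\big)\Big],\qquad R_T=\max_{b\in\Pi}R_T(b).$$

Let $R_T^*$ be the largest of the minimax regrets for horizons up to $T$, and put $\bar R=R_T^*+1$. The *fallback* means an algorithm with regret at most $\bar R$ over the rounds that remain.

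Fix any $\Pi_\star\subseteq\Pi$ of size $N\ge2$ that contains a minimizer of every $\ell_M$, for example $\Pi$ itself. Since $\frac1T\mathbf E[\sum_tM_t]\in\mathcal M$, the maximum defining $R_T$ is attained in $\Pi_\star$.

Let $\Delta_M(a)=\ell_M(a)-\min_b\ell_M(b)$. Let $\Delta_{\min}(M)$ be the second smallest entry of $\Delta_M$, which is zero in case of a tie. Functions on $\Pi$ are extended linearly to vectors $\eta\in\mathbb R_{\ge0}^\Pi$. The weighted squared Hellinger distance is

$$D_\eta(M,M')=\sum_a\eta(a)\sum_o\Big(\sqrt{P_M(o|a)}-\sqrt{P_{M'}(o|a)}\Big)^2 .$$

It is convex in each model, and its square root satisfies the triangle inequality.

**Definition 1 (Foster et al., 2021).** For $\gamma>0$,

$$\mathrm{dec}_\gamma=\sup_{\bar M\in\mathcal M}\ \min_{p\in\mathcal P(\Pi)}\ \max_{M\in\mathcal M}\ \{\Delta_M(p)-\gamma D_p(M,\bar M)\}.$$

**Theorem 4 (Lattimore and György, 2021; Foster et al., 2022).** For every $\gamma>0$, we have $R_T^*\le T\,\mathrm{dec}_\gamma+\gamma\ln N+1$.

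Appendix A.1 includes a proof of this version. We next introduce our complexity measure.

**Definition 2.** Let $\bar M$ have a unique optimal decision $a$. Its *certification cost* $\kappa(\bar M)$ is the infimum of all $\gamma>0$ for which some $p\in\mathcal P(\Pi)$ satisfies

$$\Delta_{\bar M}(p)+\ell_M(a)-\ell_M(b)\le\gamma D_p(M,\bar M)\qquad\forall M\in\mathcal M,\ b\in\Pi_\star\setminus\{a\}.\tag{1}$$

With $\inf\emptyset=\infty$ and $\sup\emptyset=0$, let

$$\Gamma(\epsilon)=\max\Big\{1,\ \inf\{\gamma:\mathrm{dec}_\gamma\le\epsilon\},\ \sup\{\kappa(\bar M):\Delta_{\min}(\bar M)>\epsilon\}\Big\}.$$

The function $\Gamma$ is non-increasing, and $\Gamma(1)=1$. The DEC asks $p$ to detect models under which $p$ is clearly bad. Condition (1) asks it also to detect models under which the lead of $a$ has merely disappeared.

**Definition 3.** Let $M$ have a unique optimal decision $a^*$. Let $\mathrm{Alt}(M)$ consist of all $M'\in\mathcal M$ such that $P_{M'}(\cdot|a^*)=P_M(\cdot|a^*)$ and $\ell_{M'}(b)\le\ell_{M'}(a^*)$ for some $b\in\Pi_\star\setminus\{a^*\}$. The Hellinger form of the Graves–Lai constant is

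$$c(M)=\inf\{\Delta_M(\eta):\ \eta\ge0,\ D_\eta(M',M)\ge1\ \ \forall M'\in\mathrm{Alt}(M)\}.$$

**Definition 4 (cf. Zimmert and Seldin, 2021).** For $\Delta>0$ and $C\ge0$, a $(\Delta,C)$ *self-bounding constraint* holds if $R_T\ge\Delta\,\mathbf E[\sum_t\mathbf 1[A_t\ne a^*]]-C$ for some $a^*\in\Pi$.

A stochastic environment $M$ with a unique optimum satisfies this with $\Delta=\Delta_{\min}(M)$ and $C=0$. Any environment with $\sum_t\|\ell_{M_t}-\ell_M\|_\infty\le C/2$ satisfies it with the same $\Delta$ and this $C$.

## 4 Preliminary

Both algorithms are built from auxiliary games. A *game* consists of a nonempty compact convex set $X\subseteq\mathcal P(\Pi)$ and, for each $b\in\Pi_\star$:

- a nonempty compact convex set $\mathcal C_b\subseteq\mathcal M$;
- a continuous cost $g_b(p,M)$ that is convex in $p\in X$ and affine in $M$.

An algorithm playing $p_t\in X$ has *cost at most $G$* if $\mathbf E[\sum_{t\le\tau}g_b(p_t,M_t)]\le G$ for every $b$, every environment that stays in $\mathcal C_b$, and every stopping time $\tau\le T$.

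A *belief* is a distribution $q\in\mathcal P(\Pi_\star)$ together with models $M_b\in\mathcal C_b$. For a belief, write

$$\bar M=\sum_bq(b)M_b,\qquad g(p)=\sum_bq(b)g_b(p,M_b),\qquad I(p)=\sum_bq(b)D_p(M_b,\bar M).$$

The information $I(p)$ is nonnegative and linear in $p$. Let $\mathbf E_p$ average over $a\sim p$ and $o\sim P_{\bar M}(\cdot|a)$, and let $q^+(b)=q(b)P_{M_b}(o|a)/P_{\bar M}(o|a)$ be the posterior.

Given $\delta\ge0$ and a continuous concave potential $\Phi\ge0$ on $\mathcal P(\Pi_\star)$, define

$$\mathcal Y=\{y\in\mathbb R^{\Pi_\star}:\langle q,y\rangle\ge\Phi(q)\ \ \forall q\}.$$

The algorithm maintains a budget vector $y_t\in\mathcal Y$, starting from $y_1=(\max\Phi)\mathbf 1$. In round $t$ it finds $p_t\in X$ and vectors $y^{a,o}\in\mathcal Y$ such that, for all $b$ and all $M\in\mathcal C_b$,

$$g_b(p_t,M)+\sum_{a,o}p_t(a)P_M(o|a)\,y^{a,o}(b)\le y_t(b)+\delta+\frac1T.\tag{2}$$

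It then plays $A_t\sim p_t$ and sets $y_{t+1}=y^{A_t,O_t}$.

**Lemma 1.** Suppose that every belief admits $p\in X$ with $g(p)+\mathbf E_p[\Phi(q^+)]\le\Phi(q)+\delta$. Then (2) is always feasible, and the algorithm has cost at most $\max\Phi+\delta T+1$.

Proofs not given in the main text are in Appendix A. We measure uncertainty by $u(q)=1-\max_bq(b)$ and by the unnormalized Tsallis entropy

$$\Psi(q)=\sum_bq(b)^\alpha-1,\qquad\alpha=1-\frac1m,\qquad m=\max\{2,\ln N\}.$$

**Lemma 2.** We have $0\le\Psi(q)\le\mathrm e\,u(q)^\alpha$. If $u(q)>0$, then

$$\Psi(q)-\mathbf E_p[\Psi(q^+)]\ge\frac{u(q)^{\alpha-1}}{5m}I(p).$$

Put $\Lambda=61\,m\ln T=O(\ln N\ln T)$. The next proposition shows that information may be priced at $\gamma/u(q)$ instead of $\gamma$, at the expense of one factor $\ln T$.

**Proposition 1.** Let $\gamma\ge1$. Suppose that every belief admits $p\in X$ with

$$g(p)\le\begin{cases}\gamma I(p)/u(q)&\text{if }u(q)\ge T^{-2},\\ 1/T&\text{otherwise.}\end{cases}\tag{3}$$

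Then the algorithm with $\Phi(q)=20m\gamma\ln(1+T^2\Psi(q))$ and $\delta=1/T$ has cost at most $\gamma\Lambda$.

*Proof.* The function $\Phi$ is continuous, concave and nonnegative. If $u=u(q)<T^{-2}$, the condition of Lemma 1 follows from (3), Jensen's inequality and $\mathbf E_p[q^+]=q$.

If $u\ge T^{-2}$, then $T^{-2}+\Psi(q)\le4u^\alpha$. Concavity of the logarithm and Lemma 2 give

$$\Phi(q)-\mathbf E_p[\Phi(q^+)]\ge20m\gamma\,\frac{\Psi(q)-\mathbf E_p[\Psi(q^+)]}{T^{-2}+\Psi(q)}\ge\frac{\gamma I(p)}u\ge g(p).$$

Hence Lemma 1 applies. Since $1+\mathrm eT^2\le T^3$, the cost is at most $60m\gamma\ln T+2\le\gamma\Lambda$. ∎

The gradient of $\Phi$ is that of $\Psi$ multiplied by $20m\gamma/(T^{-2}+\Psi(q))$. In this sense the learning rate is proportional to the current entropy.

## 5 Gap-dependent bound

This section gives the algorithm of Theorem 1. For $\epsilon>0$, the *$\epsilon$-game* has $X=\mathcal P(\Pi)$, $\mathcal C_b=\mathcal M$ and

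$$g_b(p,M)=\ell_M(p)-\ell_M(b)-5\epsilon\,u(p).\tag{4}$$

This cost is convex in $p$ because $u$ is concave. For $j=1,2,\dots$, define

$$\epsilon_j^0=\inf\{\epsilon>0:\Gamma(\epsilon)<2^j\},\qquad\epsilon_j=\max\{2\epsilon_j^0,1/T\},\qquad B_j=2^{j+1}\Lambda.$$

Then $\epsilon_j\le2$ and $\Gamma(\epsilon_j)<2^j$. The algorithm runs in epochs $j=1,2,\dots$ as follows.

- If $B_j\ge\bar R$, it runs the fallback until round $T$.
- Otherwise, it starts the algorithm of Proposition 1 for the $\epsilon_j$-game with $\gamma=2^{j+1}$. The epoch ends as soon as $\epsilon_j\sum_tu(p_t)\ge B_j$, where the sum is over the rounds of this epoch.

**Theorem 5.** Let $U=\sum_{t=1}^Tu(p_t)$. In every environment and for every $\epsilon>0$, this algorithm satisfies

$$R_T\le15\bar R\qquad\text{and}\qquad R_T\le56\big(\Gamma(\epsilon)\Lambda+\epsilon\,\mathbf E[U]\big).\tag{5}$$

Under a $(\Delta,C)$ self-bounding constraint, for every $\epsilon\in(0,\Delta/112]$,

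$$R_T\le112\big(\Gamma(\epsilon)\Lambda+\epsilon C/\Delta\big).\tag{6}$$

For example, suppose that $\Gamma(\epsilon)\le d/\epsilon^\nu$ on $(0,1]$ for a fixed $\nu>0$, and put $\mathcal R=d\Lambda/\Delta^\nu$. Optimizing $\epsilon$ in (6) gives $R_T=O(\mathcal R+\mathcal R^{1/(\nu+1)}C^{\nu/(\nu+1)})$. The known $\sqrt C$ and $C^{2/3}$ bounds correspond to $\nu=1$ and $\nu=2$.

We first check that the epochs are well defined.

**Lemma 3.** If $\gamma>\Gamma(\epsilon)$, the $\epsilon$-game satisfies (3) with parameter $2\gamma$.

*Proof.* Fix a belief and let $r(p)=\sum_bq(b)(\ell_{M_b}(p)-\ell_{M_b}(b))$. Then $g(p)=r(p)-5\epsilon u(p)$, and

$$r(p)-r(p')=\Delta_{\bar M}(p)-\Delta_{\bar M}(p')\qquad\text{for all }p,p'.\tag{7}$$

If $u(q)<T^{-2}$, the point mass at the mode of $q$ has $g\le u(q)\le1/T$. Otherwise there are two cases.

*Case 1: $\Delta_{\min}(\bar M)\le\epsilon$.* Choose $a\ne a'$ with $\Delta_{\bar M}(a)=0$ and $\Delta_{\bar M}(a')\le\epsilon$. Since $\mathrm{dec}_\gamma\le\epsilon$, there is $p'$ with

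$$r(p')\le\sum_bq(b)\Delta_{M_b}(p')\le\epsilon+\gamma I(p').$$

Let $p=\frac12p'+\frac14\mu_a+\frac14\mu_{a'}$. Then $u(p)\ge1/4$ and $I(p')\le2I(p)$. By (7), $r(p)\le r(p')+\epsilon/4$. Therefore $g(p)\le2\gamma I(p)\le2\gamma I(p)/u(q)$.

*Case 2: $\Delta_{\min}(\bar M)>\epsilon$.* Let $a\in\Pi_\star$ be optimal for $\bar M$, and let $p'$ satisfy (1). Put $v=1-q(a)\ge u(q)$ and $p=(1-v)\mu_a+vp'$. Apply (1) to each pair $(M_b,b)$ with $b\ne a$, and sum with weights $q(b)$. This gives

$$v\Delta_{\bar M}(p')+r(\mu_a)\le\gamma I(p').$$

By (7), the left-hand side equals $r(p)$. Since $I(p)\ge vI(p')$, we get $g(p)\le r(p)\le\gamma I(p)/u(q)$. ∎

*Proof of Theorem 5.* Fix $b\in\Pi_\star$ and condition on the history at the start of an epoch $j$ with $B_j<\bar R$. By Lemma 3 and Proposition 1, the expected cost (4) of the epoch is at most $B_j$. By the stopping rule, its expected regret against $b$ is at most $B_j+5(B_j+\epsilon_j)\le7B_j$. A fallback epoch $j$ has expected regret at most $\bar R\le B_j$.

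Let $J$ be the last epoch started. Summing geometric series gives both $R_T\le14\bar R+\bar R$ and $R_T\le14\,\mathbf E[B_J]$.

If $2^{J-1}\le\Gamma(\epsilon)$, then $B_J\le4\Gamma(\epsilon)\Lambda$. Otherwise $J\ge2$ and $\epsilon_{J-1}^0\le\epsilon$. Epoch $J-1$ was completed, so $\epsilon_{J-1}U\ge B_{J-1}>1$. As $U\le T$, this forces $\epsilon_{J-1}=2\epsilon_{J-1}^0\le2\epsilon$, and hence $B_J\le4\epsilon U$. This proves (5).

Finally, $u(p_t)\le1-p_t(a^*)$, so the self-bounding constraint gives $\mathbf E[U]\le(R_T+C)/\Delta$. We may assume $R_T\ge0$. For $\epsilon\le\Delta/112$, (5) then gives

$$R_T\le56\,\Gamma(\epsilon)\Lambda+\tfrac12R_T+56\,\epsilon C/\Delta,$$

which is (6). ∎

## 6 Instance-dependent bound

This section gives the algorithm of Theorem 2. We assume that *gaps are identifiable*: $P_M=P_{M'}$ implies $\Delta_M=\Delta_{M'}$. This holds whenever the loss of every decision is observed by some decision.

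A *certificate* consists of $a\in\Pi_\star$, a strictly positive vector $\eta$ with $n=\sum_{a'}\eta(a')\ge1$, weights $\lambda_b\ge1$, and a nonempty compact convex set $\mathcal C\subseteq\mathcal M$. Writing $r_b(M)=\ell_M(a)-\ell_M(b)$, we require

$$1+\lambda_br_b(M')\le D_\eta(M',M'')\qquad\forall b\in\Pi_\star\setminus\{a\},\ M'\in\mathcal M,\ M''\in\mathcal C.\tag{8}$$

The *price* of the certificate is $\max_{M''\in\mathcal C}\Delta_{M''}(\eta)$.

Put $\pi=\eta/n$ and $L=1+\max_b\lambda_b$. The *certificate game* has $\mathcal C_a=\mathcal C$ and $\mathcal C_b=\mathcal M$ for $b\ne a$. Its set $X$ is the segment of distributions $p^v=(1-v)\mu_a+v\pi$ with $v\in[0,1]$, and its costs are

$$g_a(p^v,M)=v,\qquad g_b(p^v,M)=\lambda_br_b(M)-Lv\quad(b\ne a).\tag{9}$$

Let $W=(\ln T)^{1/8}$ and $k=\lceil\sqrt{\ln T}\rceil$. If $K>\ln T$, the algorithm runs the fallback. Otherwise it makes successive *attempts*, each with three steps.

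1. Play each decision $k$ times, and let $\hat P$ be the empirical observation distributions. Put $\mathcal C=\{M''\in\mathcal M:\|P_{M''}-\hat P\|_\infty\le1/W\}$.
2. Among certificates with this $\mathcal C$ and with $n,L\le W$, choose one whose price is within $1/W$ of the infimum. If there is none, the attempt fails.
3. Run the algorithm of Proposition 1 for the certificate game with $\gamma=2n$, and write $p_t=p^{v_t}$. The attempt fails as soon as $\sum_tv_t\ge8W\Lambda$.

After $\lceil\log_2T\rceil$ failures, it runs the fallback.

**Theorem 6.** In every environment, this algorithm has $R_T\le R_T^*+O((\ln T)^{5/2})$ with an absolute constant. In every stochastic environment $M$ with a unique optimum,

$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le244\,m\,c(M).$$

The proof uses two lemmas. The first justifies Step 3.

**Lemma 4.** If $L\le T$, the certificate game satisfies (3) with $\gamma=2n$.

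*Proof.* If $q(a)\le1/2$, take $v=1$. Then $g_b\le-1$ for $b\ne a$, so $g(p^1)\le2q(a)-1\le0$.

Now let $q(a)>1/2$, so that $u=u(q)=1-q(a)$. If $u<T^{-2}$, then $g(p^0)\le Lu\le1/T$. Otherwise take $v=u$. By (8) and the triangle inequality,

$$
\begin{aligned}
g(p^u)&\le u+\sum_{b\ne a}q(b)\big(nD_\pi(M_b,M_a)-1\big)=n\sum_{b\ne a}q(b)D_\pi(M_b,M_a)\\
&\le2n\sum_{b\ne a}q(b)D_\pi(M_b,\bar M)+2nu\,D_\pi(M_a,\bar M).
\end{aligned}
$$

As $u\le q(a)$, this is at most $2nI(\pi)\le2nI(p^u)/u$. ∎

**Lemma 5.** Let $M$ have a unique optimum $a^*$, and let $c'>c(M)$. There are $\rho>0$ and a certificate with $a=a^*$, $\Delta_M(\eta)<c'$ and $\mathcal C=\{M''\in\mathcal M:\|P_{M''}-P_M\|_\infty\le\rho\}$.

*Proof of Theorem 6.* Consider Step 3 of one attempt, conditionally on its start, in an arbitrary environment. The stopping rule gives $\sum_tv_t\le8W\Lambda+1$. For $b\ne a$, Lemma 4 and Proposition 1 give

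$$\lambda_b\,\mathbf E\Big[\sum_tr_b(M_t)\Big]\le2n\Lambda+L(8W\Lambda+1)=O(W^2\Lambda).$$

The regret of a round against any $b\in\Pi_\star$ is at most $r_b(M_t)+v_t$, where $r_a=0$. Since $\lambda_b\ge1$, Step 3 has expected regret $O(W^2\Lambda)$. When $K\le\ln T$, an attempt therefore costs at most $kK+O(W^2\Lambda)=O((\ln T)^{3/2})$. Summing over the attempts and adding $\bar R$ proves the first claim.

Now fix a stochastic environment $M$ and $c'>c(M)$. Call an attempt *good* if $\|\hat P-P_M\|_\infty\le1/W$. By Hoeffding's inequality, this fails with conditional probability at most

$$\delta_T=2K|\mathcal O|\exp\big(-2(\ln T)^{1/4}\big).$$

In a good attempt, $\mathcal C$ contains $M$, and every model in $\mathcal C$ has observation distributions within $2/W$ of $P_M$. For large $T$, the certificate of Lemma 5 restricted to $\mathcal C$ is thus available in Step 2. By identifiability and compactness, its price tends to $\Delta_M(\eta)<c'$, uniformly over good attempts. The chosen certificate therefore has price at most $c'$ for large $T$. Its decision $a$ equals $a^*$, as (8) with $M'=M''=M$ shows.

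The cost bound for the index $a$ now gives $\mathbf E[\sum_tv_t]\le2n\Lambda$. Hence Step 3 of a good attempt has expected regret

$$\Delta_M(\pi)\,\mathbf E\Big[\sum_tv_t\Big]\le2c'\Lambda.$$

By Markov's inequality, it fails with probability at most $2n\Lambda/(8W\Lambda)\le1/4$.

For large $T$, each attempt thus fails with conditional probability at most $1/2$. The expected number of attempts is at most $2$, and the fallback is reached with probability at most $1/T$. Consequently,

$$R_T\le2\big(kK+2c'\Lambda+O(\delta_TW^2\Lambda)\big)+1=4c'\Lambda+o(\ln T).$$

Letting $c'\downarrow c(M)$ completes the proof. ∎

## 7 Lower bounds

This section proves Theorem 3. By *bandit feedback* we mean that $O_t$ is Bernoulli with mean $\ell_{M_t}(A_t)$. In that case $(\ell_M(a)-\ell_{M'}(a))^2\le D_{\mu_a}(M,M')$.

**Theorem 7.** For $N\ge2$, let $\mathcal M$ consist of all models on $\{1,\dots,N\}$ with bandit feedback and $\ell_M(1)=1/N$.

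1. For all $\gamma>0$, we have $\mathrm{dec}_\gamma\le17/\gamma$. Hence $R_T^*=O(\sqrt{T\ln N})$.
2. Any algorithm with regret less than $T/(2N)$ in all stochastic environments has regret at least $N/8$ on the model $M_0$ with losses $(1/N,1,\dots,1)$.

The gap of $M_0$ is at least $1/2$, so the DEC alone would predict regret $O(\ln N\ln T)$. Yet for $N\asymp T^{1/2-\xi}$ with any fixed $\xi\in(0,1/2)$, every algorithm with worst-case regret $\tilde O(\sqrt T)$ incurs $\Omega(T^{1/2-\xi})$ on $M_0$.

*Proof.* For part 1, we use inverse gap weighting with small losses, as in Foster and Krishnamurthy (2021). Fix $\bar M$ and write $\Delta_b=\Delta_{\bar M}(b)$ and $x=\min_b\ell_{\bar M}(b)\le1/N$. Give each $b$ probability $8/(N(8+\gamma\Delta_b))$, and add the remaining mass to an optimal decision. The resulting $p$ has $\Delta_{\bar M}(p)\le8/\gamma$.

Take any $M$, let $b$ be optimal for it, and put $r=x-\ell_M(b)\le x$ and $D=D_p(M,\bar M)$. Then

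$$\Delta_M(p)=\ell_M(p)-\ell_{\bar M}(p)+\Delta_{\bar M}(p)+r\le\sqrt D+\frac8\gamma+r\le\frac{17}{2\gamma}+\frac\gamma2D+r.$$

It remains to show that $r\le8/\gamma+\gamma D/2$. If $r>8/\gamma$, then

$$p(b)\ge\frac8{N\gamma(\Delta_b+r)},\qquad D_{\mu_b}(M,\bar M)\ge\Big(\sqrt{\ell_{\bar M}(b)}-\sqrt{\ell_M(b)}\Big)^2\ge\frac{(\Delta_b+r)^2}{4(\Delta_b+x)}.$$

Therefore

$$\frac\gamma2D\ge\frac{\Delta_b+r}{N(\Delta_b+x)}\ge\frac r{Nx}\ge r.$$

The bound on $R_T^*$ follows from Theorem 4.

For part 2, suppose that under $M_0$ the decisions $2,\dots,N$ are played at most $(N-1)/2$ times in expectation. Then some $b\ne1$ is never played with probability at least $1/2$. Change the loss of $b$ to $0$. The probability of never playing $b$ is unchanged, and on that event each round has regret at least $1/N$. The regret is then at least $T/(2N)$, a contradiction. Hence the regret on $M_0$ is at least $(1-1/N)(N-1)/2\ge N/8$. ∎

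The next statement is the lower bound of Graves and Lai (1997), adapted to polynomial worst-case regret.

**Proposition 2.** Let $M$ have a unique optimum $a^*$, and assume the following.

- For all $a$ and $M'\in\mathrm{Alt}(M)$, we have $\mathrm{KL}(P_M(\cdot|a)\|P_{M'}(\cdot|a))\le V D_{\mu_a}(M,M')$.
- The models for which $a^*$ is strictly suboptimal are dense in $\mathrm{Alt}(M)$.

Then any algorithm with worst-case regret $O(T^\theta)$, where $\theta<1$, has $\liminf_TR_T/\ln T\ge(1-\theta)c(M)/V$ on $M$.

The factor $V$ is a constant when likelihood ratios are bounded by a constant. By convexity, the density condition can fail only if, for some $b$, the maximum of $\ell_{M'}(a^*)-\ell_{M'}(b)$ subject to $P_{M'}(\cdot|a^*)=P_M(\cdot|a^*)$ is exactly zero. Under these conditions, Theorem 6 is optimal up to a factor $O(V\ln N/(1-\theta))$.

## A Omitted proofs

We use Sion's minimax theorem in the following form. For a continuous convex-concave function on a product of convex subsets of Euclidean spaces, the infimum and supremum commute if one of the two sets is compact.

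### A.1 Proofs of Lemma 1 and Theorem 4

The set $\mathcal Y$ is convex, and its elements are nonnegative because $y(b)\ge\Phi(\mu_b)$. A continuous concave function on the simplex is the infimum of its affine majorants. Thus $\inf_{y\in\mathcal Y}\langle q,y\rangle=\Phi(q)$.

Let $Z$ be the set of pairs $(p,z)$ with $p\in X$ and $z^{a,o}\in p(a)\mathcal Y$ for all $a,o$. This set is convex. Represent a belief by the vector $(q(b),q(b)M_b)_b$. These vectors form a compact convex set $\mathcal B$. The function

$$F=\sum_bq(b)\Big(g_b(p,M_b)+\sum_{a,o}P_{M_b}(o|a)z^{a,o}(b)-y_t(b)\Big)$$

is continuous, convex on $Z$ and affine on $\mathcal B$.

Fix a belief and $p$, and write $z^{a,o}=p(a)y^{a,o}$. Then $F=g(p)+\mathbf E_p[\langle q^+,y^{a,o}\rangle]-\langle q,y_t\rangle$. Since $y_t\in\mathcal Y$,

$$\inf_zF\le g(p)+\mathbf E_p[\Phi(q^+)]-\Phi(q).$$

The assumption and Sion's theorem give $\inf_Z\max_{\mathcal B}F\le\delta$. Choose $(p,z)$ with $\max_{\mathcal B}F\le\delta+1/T$. Testing it against beliefs with $q=\mu_b$ yields (2).

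If the environment stays in $\mathcal C_b$, then (2) shows that

$$y_t(b)+\sum_{s<t}\big(g_b(p_s,M_s)-\delta-1/T\big)$$

is a supermartingale. It is bounded because the algorithm has finitely many possible histories. Optional stopping and $y_{\tau+1}(b)\ge0$ prove Lemma 1.

For Theorem 4, take $X=\mathcal P(\Pi)$, $\mathcal C_b=\mathcal M$, $g_b(p,M)=\ell_M(p)-\ell_M(b)$ and $\Phi=\gamma H$, where $H$ is the Shannon entropy. Since the KL divergence dominates the squared Hellinger distance, $H(q)-\mathbf E_p[H(q^+)]\ge I(p)$. Definition 1 supplies $p$ with $g(p)\le\mathrm{dec}_\gamma+\gamma I(p)$. Lemma 1 therefore applies with $\delta=\mathrm{dec}_\gamma$. ∎

### A.2 Proof of Lemma 2

Let $b_0$ be a mode of $q$, and write $u=u(q)$. Then

$$0\le\Psi(q)\le\sum_{b\ne b_0}q(b)^\alpha\le N^{1-\alpha}u^\alpha\le\mathrm e\,u^\alpha.$$

Since $\alpha\ge1/2$, the weighted AM–GM inequality gives, for $x,y\ge0$,

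$$x^\alpha y^{1-\alpha}\le(2\alpha-1)x+2(1-\alpha)\sqrt{xy}=\alpha x+(1-\alpha)y-\tfrac1m(\sqrt x-\sqrt y)^2.$$

Apply this with $x=P_{M_b}(o|a)$ and $y=P_{\bar M}(o|a)$. Writing $D_b=D_p(M_b,\bar M)$, we obtain

$$\Psi(q)-\mathbf E_p[\Psi(q^+)]\ge\frac1m\sum_bq(b)^\alpha D_b.$$

For $b\ne b_0$, we have $q(b)\le u$ and hence $q(b)^\alpha\ge u^{\alpha-1}q(b)$.

If $u>1/4$, then $u^{\alpha-1}\le2$. Thus $q(b_0)^\alpha\ge\frac12u^{\alpha-1}q(b_0)$, and the claim follows.

If $u\le1/4$, put $I'=\sum_{b\ne b_0}q(b)D_b$. Convexity and the triangle inequality give

$$D_{b_0}\le\sum_{b\ne b_0}q(b)D_p(M_{b_0},M_b)\le2uD_{b_0}+2I'.$$

Hence $D_{b_0}\le4I'$ and $I(p)\le5I'$, and the claim follows again. ∎

### A.3 Proof of Lemma 5

Take a feasible vector in Definition 3 of cost less than $c'$, and enlarge it slightly. This gives $\xi>0$ and a strictly positive $\eta$ with $\Delta_M(\eta)<c'$ and $D_\eta(\cdot,M)\ge1+3\xi$ on $\mathrm{Alt}(M)$.

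For $b\in\Pi_\star\setminus\{a^*\}$, consider the models $M'$ with $r_b(M')\ge0$ and $D_\eta(M',M)\le1+2\xi$. They form a compact set disjoint from $\mathrm{Alt}(M)$, so $D_{\mu_{a^*}}(M',M)$ is bounded away from zero on it. Increasing $\eta(a^*)$ does not change $\Delta_M(\eta)$. We may therefore assume that $n\ge1$ and that $D_\eta(M',M)\ge1+2\xi$ whenever $r_b(M')\ge0$ for such a $b$. It follows that

$$\inf_{M'\in\mathcal M}\ \sup_{\lambda\ge0}\ \{D_\eta(M',M)-\lambda r_b(M')\}\ge1+2\xi.$$

By Sion's theorem, some $\lambda_b\ge0$ satisfies $D_\eta(M',M)-\lambda_br_b(M')\ge1+\xi$ for all $M'$. Taking $M'=M$ gives $\lambda_b\Delta_M(b)\ge1$, so $\lambda_b\ge1$. Finally, $D_\eta$ is uniformly continuous in the observation distributions. Hence (8) holds for sufficiently small $\rho$. ∎

### A.4 Proof of Proposition 2

Let $T_a$ be the number of plays of $a$. We may assume that the lower limit is finite. Pass to a subsequence that attains it and along which $\mathbf E_M[T_a]/\ln T\to\eta(a)$ for every $a\ne a^*$. Put $\eta(a^*)=0$. The lower limit then equals $\Delta_M(\eta)$.

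Let $M'\in\mathrm{Alt}(M)$ make $a^*$ strictly suboptimal, and let $E=\{T_{a^*}\ge T/2\}$. The worst-case bound gives $\Pr_M(E)\to1$ and $\Pr_{M'}(E)=O(T^{\theta-1})$. By the chain rule and data processing for the KL divergence,

$$V\sum_{a\ne a^*}\mathbf E_M[T_a]\,D_{\mu_a}(M,M')\ge\Pr\nolimits_M(E)\ln\frac1{\Pr_{M'}(E)}-\ln2\ge(1-\theta-o(1))\ln T.$$

Thus $D_\eta(M',M)\ge(1-\theta)/V$. By density and continuity, this holds on all of $\mathrm{Alt}(M)$. The vector $V\eta/(1-\theta)$ is therefore feasible in Definition 3. ∎

## B Bounds on $\Gamma$ for specific problems

Let $\epsilon\in(0,1]$. For a reference model $\bar M$ with an optimal decision $a$, write $\bar\Delta=\Delta_{\bar M}$, $h=\ell_M-\ell_{\bar M}$ and $D=D_p(M,\bar M)$.

Suppose that every $\bar M$ admits $p$ such that, for every $M$ and some constant $h_0$ depending on $M$,

$$\bar\Delta(p)\le\xi,\qquad|h(b)-h_0|\le\xi+\tfrac12\bar\Delta(b)+\gamma D\quad\forall b\in\Pi.\tag{10}$$

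Substitution gives

$$\ell_M(p)-\ell_M(b)\le\tfrac72\xi+2\gamma D,\qquad\bar\Delta(p)+\ell_M(a)-\ell_M(b)\le3\xi-\tfrac12\bar\Delta(b)+2\gamma D.$$

Hence (10) implies $\Gamma(6\xi)\le\max\{1,2\gamma\}$.

### B.1 Linear and kernel bandits

Assume bandit feedback and $\ell_M(b)=\langle w_M,\varphi(b)\rangle$ with $\|w_M\|_2\le1$. Let $\Sigma_p=\sum_bp(b)\varphi(b)\varphi(b)^\top$. Suppose that $\zeta,d>0$ satisfy $4\zeta d\le\xi^2$ and $\mathrm{tr}(\Sigma_p(\Sigma_p+\zeta I)^{-1})\le d$ for all $p$.

Following the log-determinant design of Foster et al. (2020), let $p$ maximize $\ln\det(\Sigma_p+\zeta I)-d\bar\Delta(p)/\xi$. First-order optimality gives

$$\|\varphi(b)\|^2_{(\Sigma_p+\zeta I)^{-1}}\le\frac d\xi\big(\xi+\bar\Delta(b)-\bar\Delta(p)\big)\qquad\forall b.$$

Taking $b=a$ shows that $\bar\Delta(p)\le\xi$. The Cauchy–Schwarz inequality gives $h(b)^2\le(\xi+\bar\Delta(b))\,d(4\zeta+D)/\xi$. By AM–GM, (10) holds with $h_0=0$ and $\gamma=d/(2\xi)$.

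In dimension $d$, this yields $\Gamma(\epsilon)=O(d/\epsilon)$. Now suppose instead that the trace is at most $\zeta^{-s}$ for all $\zeta\in(0,1]$, for a fixed $s\in(0,1)$. Taking $\zeta^{1-s}=\xi^2/4$ yields $\Gamma(\epsilon)=O(\epsilon^{-(1+s)/(1-s)})$ in any dimension. Theorems 4 and 5 then give

$$R_T=O\big(T^{(1+s)/2}(\ln N)^{(1-s)/2}\big)\qquad\text{and}\qquad R_T=O\big(\Delta^{-(1+s)/(1-s)}\ln N\ln T\big)$$

in adversarial and stochastic environments, respectively.

### B.2 Globally observable problems

Suppose that some $\pi\in\mathcal P(\Pi)$ and $\sigma\ge1$ satisfy $(h(b)-h(b'))^2\le\sigma D_\pi(M,\bar M)$ for all decisions and models. For a feedback graph whose vertices are all observed by a set $S$ of actions, the uniform distribution on $S$ gives $\sigma=4|S|$.

With $p=(1-\xi)\mu_a+\xi\pi$, we have $\bar\Delta(p)\le\xi$ and

$$|h(b)-h(a)|\le\sqrt{\sigma D/\xi}\le\xi+\frac{\sigma D}{4\xi^2}.$$

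Thus (10) gives $\Gamma(\epsilon)=O(\sigma/\epsilon^2)$, which recovers the known $1/\Delta^2$ behavior.

### B.3 Bandit submodular minimization

Let $\Pi=2^{\{1,\dots,d\}}$, and let $\mathcal M$ contain all $[0,1]$-valued submodular losses with bandit feedback.

We use the following result of Lattimore (2020), in the form given by Foster et al. (2021, Section 6). Consider the convex functions on $[0,1]^d$ whose range and Lipschitz constant are bounded by a fixed polynomial in $d$. For every such $\bar f$ and $\xi\in(0,1]$, there is a distribution of points $x$ such that all such $f$ satisfy

$$\mathbf E[f(x)]-\min f\le\xi+\gamma\,\mathbf E[(f(x)-\bar f(x))^2],\qquad\gamma=\mathrm{poly}(d,\ln(1/\xi))/\xi.$$

Apply this to Lovász extensions, and round $x$ to a set with a uniformly random threshold. By Jensen's inequality, the resulting $p$ satisfies $\Delta_M(p)\le\xi+\gamma D$. This bounds the DEC.

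For the certification cost, let $\Delta_{\min}(\bar M)>\epsilon$ and $\omega=\epsilon/(2d)$. Apply the same construction with $\xi=\omega/4$ to the submodular functions $\tilde\ell_M(b)=\ell_M(b)-\omega|b\triangle a|$, and denote their gaps by $\tilde\Delta_M$. Since $\tilde\Delta_{\bar M}\ge\bar\Delta/2$, we get $\bar\Delta(p)\le\omega/2$ and hence $p(a)\ge1/2$. For $b\ne a$,

$$\ell_M(a)-\ell_M(b)+\omega\le\tilde\Delta_M(a)\le2\tilde\Delta_M(p)\le\omega/2+2\gamma D.$$

Thus (1) holds with $2\gamma$, and $\Gamma(\epsilon)\le\mathrm{poly}(d,\ln(1/\epsilon))/\epsilon$. Since $\ln N=d\ln2$, Theorems 4 and 5 give the bounds stated in Section 1.1.
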